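\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\ep}{\varepsilon}

\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the Lorentzian Lasry--Lions\\ regularization theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give an elementary proof of Metsch's Lasry--Lions theorem on globally
hyperbolic spacetimes: near a point where a forward Lax--Oleinik evolution is
semiconcave and has future timelike superdifferentials, a short backward
evolution makes it $C^{1,1}$. We maximize over initial velocities of geodesics,
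written in an orthonormal frame, instead of over their endpoints. Up to a
quadratic term, the regularized function is then the partial maximum of a
concave function over a fixed compact convex set. This gives semiconcavity
together with uniqueness and continuity of the optimal point, and one smooth
lower barrier gives semiconvexity. Neither the Hamiltonian flow nor any
regularity of the time separation is used.
\end{abstract}

\tableofcontents

\section{Introduction}

For a bounded function $u$ on a Hilbert space and $t>0$, put
\[
  T_tu(y)=\inf_{q}\Bigl(u(q)+\frac{\|q-y\|^2}{2t}\Bigr),\qquad
  \hat T_tu(y)=\sup_{z}\Bigl(u(z)-\frac{\|y-z\|^2}{2t}\Bigr).
\]
A theorem of Lasry and Lions \cite{LL} says that $\hat T_sT_tu$ has a Lipschitz
gradient whenever $0<s<t$. On a manifold, the quadratic kernel can be replaced
by the minimal action of a Lagrangian. For Tonelli Lagrangians and small $s$,
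the $C^{1,1}$ regularity is due to Bernard \cite{Be} in the compact case. Local
versions appear in \cite{FFR,CCF}, and Cannarsa, Cheng and Fathi \cite{CCF} use
them to prove that cut loci are locally contractible.

The Lagrangian of Lorentzian optimal transport is not Tonelli: it is infinite
outside the future cone, sublinear inside it, and singular on its boundary.
Metsch nevertheless proved a regularization theorem for it, first in a special
case \cite{Me1} and then in general \cite{Me2}, with applications to the causal
cut locus and to Kantorovich potentials. The proof in \cite{Me2} adapts
Bernard's method, in which a semiconcave function is written as an infimum of
smooth functions and these are propagated along characteristics.

The purpose of this paper is to prove the general theorem by a direct concavity
argument.

\subsection{Setting and results}

Throughout, $(M,g)$ is a smooth globally hyperbolic spacetime of dimension $n$
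and signature $(-,+,\dots,+)$, $\ell$ is its time separation, and $0<p<1$. We
write $\C_y\subseteq T_yM$ for the closed future cone, including $0$, and
$\C_y^*=\{g(v,\cdot)\mid v\in\C_y\}$. The minimal action of the Lagrangian
$-|g(v,v)|^{p/2}$, $v\in\C_y$, in time $t>0$ is
\[
  c_t(y,z):=
  \begin{cases}
    -t^{1-p}\ell(y,z)^p,& z\in J^+(y),\\
    +\infty,& z\notin J^+(y),
  \end{cases}
\]
and we take this formula as the definition of $c_t$. The Lax--Oleinik operators
act on functions $f:M\to[-\infty,\infty]$ by
\[
  T_tf(y):=\inf_{q\in J^-(y)}\bigl(f(q)+c_t(q,y)\bigr),\qquad
  \hat T_sf(y):=\sup_{z\in J^+(y)}\bigl(f(z)-c_s(y,z)\bigr),
\]
and $\hat T_0f:=f$. A point $z\in M$ is \emph{optimal} for $\hat T_sf(y)$ if
$\hat T_sf(y)=f(z)-c_s(y,z)$, where the right-hand side is read as $-\infty$
for $z\notin J^+(y)$. The Fr\'echet superdifferential is denoted by
$\partial^+$, and Euclidean norms by $\|\cdot\|$.

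\begin{theorem}[Lasry--Lions regularization]\label{main}
Let $(u_x)_{x\in N}$ be functions $M\to[-\infty,\infty]$ indexed by a smooth
manifold $N$. Suppose that $(t,x,y)\mapsto T_tu_x(y)$ is locally semiconcave
near a point $(t_0,x_0,y_0)\in(0,\infty)\times N\times M$, and that
\begin{equation}\label{hyp}
  \partial^+(T_{t_0}u_{x_0})(y_0)\Subset\Int\C^*_{y_0}.
\end{equation}
Then one can find $s_0>0$, an open interval $I\ni t_0$ and open coordinate
balls $U\ni x_0$, $V\ni y_0$ with the following properties.
\begin{enumerate}[(i)]
\item If $(s,t,x)\in(0,s_0]\times I\times U$, then
$\hat T_sT_tu_x\in C^{1,1}_{\mathrm{loc}}(V)$.
\item If in addition $y\in V$, then exactly one point $z=z(s,t,x,y)\in M$ is
optimal for $\hat T_sT_tu_x(y)$, and $\ell(y,z)>0$. With $z(0,t,x,y):=y$, the
map $z$ is continuous on $[0,s_0]\times I\times U\times V$.
\item There are constants $A,A'>0$ such that
\[
  (t,x,y)\mapsto\hat T_sT_tu_x(y)-A\|(t,x,y)\|^2
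\]
is concave on $I\times U\times V$ for all $s\in[0,s_0]$, and
\[
  y\mapsto\hat T_sT_tu_x(y)+\frac{A'}{s}\|y\|^2
\]
is convex on $V$ for all $(s,t,x)\in(0,s_0]\times I\times U$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) are \cite[Theorem 1.1]{Me2}. Part (iii) contains the uniform
statements of \cite[Theorem 4.1]{Me2}. It adds joint semiconcavity in $(t,x,y)$
and the explicit rate $1/s$, both of which come out of the proof with no extra
work.

\subsection{Discussion}

(1) The proof in \cite{Me2} goes through an auxiliary semigroup on a causally
convex set. Null optimal points are excluded by varying a null geodesic
(Lemma 3.5 there), and a compactness argument in a function space bounds
$\ell(y,z)$ from below by an unspecified $\delta_s>0$ (Theorem 3.8).
Semiconvexity and uniqueness rely on the semiconcavity of $c_s$ on the
chronological relation and on a formula for its superdifferential
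(Theorem 2.11). Semiconcavity requires a family of smooth majorants and a proof
that the graphs of their differentials remain Lipschitz graphs under the
Hamiltonian flow (Section 3.2).

We need none of these steps. If $z=\exp_y(w)$ and $w$ is read in an orthonormal
frame, the cost becomes $-s^{1-p}|w|^p$, an explicit function on the Minkowski
cone which does not depend on $y$. The curvature of $M$ is absorbed into the
semiconcavity constant of $T_tu_x\circ\exp$. The first-order condition confines
$w/s$ to a fixed compact set of timelike vectors, and on this set the convexity
of the cost outweighs that constant. We never need to know which geodesics
maximize, only that maximizing ones exist.
\medskip

\noindent(2) The individual devices have precedents. That a partial supremum of
a jointly concave function is concave is the mechanism of the Hilbert space
theorem \cite{LL}. Azagra and Ferrera carried it over to Riemannian manifolds,
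using Jacobi field estimates for the squared distance
\cite[Lemmas 2.6 and 3.1]{AF}. They also write the convolution over tangent
vectors, in order to estimate Lipschitz constants \cite[Proposition 2.5]{AF}.
Here that substitution is used at second order, where it makes Hessian
estimates for the distance unnecessary. For Tonelli Lagrangians, uniqueness of
the optimal point by short-time strict concavity is found in Cannarsa and Cheng
\cite{CC}, see also \cite[Section 3.1]{ChC}; it rests there on convexity
estimates for the minimal action. Bounding Hessians by smooth barriers goes
back to Calabi \cite{Ca}.

Two ideas are taken from \cite{Me2}, and both enter Proposition \ref{locus}.
One is to dispose of distant competitors by cutting the geodesic and applying
the semigroup inequality. The other is that, at the boundary of the cone, a
gain of order $\ep^p$ beats a Lipschitz loss. No result of \cite{Me1,Me2} is
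assumed.

\subsection{Plan of the paper}

Section \ref{prelim} lists the textbook facts we use and records two short
computations. Section \ref{frame} rewrites the backward operator in a frame and
locates its maximizers. Theorem \ref{main} is deduced in Section \ref{proof}.

\section{Preliminaries}\label{prelim}

From causality theory we use the reverse triangle inequality for $\ell$ and the
Avez--Seifert theorem \cite[Chapter 14, Proposition 19]{ON}: if $z\in J^+(y)$,
then some future causal geodesic from $y$ to $z$ (constant if $z=y$) has length
$\ell(y,z)$. In particular, $\ell$ is finite.

A real function $f$ on an open convex set $\Omega\subseteq\R^d$ is
\emph{$A$-semiconcave} if $f-A\|\cdot\|^2$ is concave. A function on a manifold
is \emph{locally semiconcave} if it has this property for some $A$ in a chart
around each point, and \emph{locally semiconvex} if its negative is locally
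semiconcave. We use the following standard facts
\cite[Sections 2.1 and 3.3]{CS}.
\begin{enumerate}[(S1)]
\item An $A$-semiconcave function $f$ on $\Omega$ is locally Lipschitz. Each
set $\partial^+f(w)$ is nonempty and consists of the covectors $\xi$ with
\begin{equation}\label{super}
  f(w')\le f(w)+\xi(w'-w)+A\|w'-w\|^2\qquad\text{for all }w'\in\Omega.
\end{equation}
\item If $f$ is locally semiconcave and $\theta$ is a smooth map, then
$f\circ\theta$ is locally semiconcave.
\item A locally semiconcave and locally semiconvex function is
$C^{1,1}_{\mathrm{loc}}$.
\end{enumerate}

\subsection{The Lagrangian}

We need the Lagrangian only on Minkowski space $(\R^n,\eta)$, where
$\eta=\operatorname{diag}(-1,1,\dots,1)$. Let $\C$ be the closed causal cone
containing $e_0=(1,0,\dots,0)$, and let $\C^*=\{\eta(w,\cdot)\mid w\in\C\}$.
For $w\in\C$ put
\[
  |w|:=\sqrt{-\eta(w,w)}\le\|w\|,\qquad L(w):=-|w|^p .
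\]
The function $L$ is continuous on $\C$, zero on $\partial\C$, smooth on
$\Int\C$, and homogeneous of degree $p$.

\begin{lemma}[The flat Lagrangian, cf.\ {\cite[Lemma 3.1]{Mc}}]\label{flat}
The map $DL$ is a homeomorphism from $\Int\C$ onto $\Int\C^*$, and $D^2L$ is
positive definite on $\Int\C$.
\end{lemma}

\begin{proof}
We have $DL(v)=p|v|^{p-2}\eta(v,\cdot)$, with inverse
$\eta(\zeta,\cdot)\mapsto(p/|\zeta|)^{1/(1-p)}\zeta/|\zeta|$. Write $k\in\R^n$
as $k=\alpha v/|v|+k'$ with $\eta(v,k')=0$. Then
\[
  D^2L(v)[k,k]=p|v|^{p-2}\bigl((1-p)\alpha^2+\eta(k',k')\bigr),
\]
and $\eta$ is positive definite on the orthogonal complement of $v$.
\end{proof}

\subsection{The Lax--Oleinik semigroup}

\begin{lemma}[Semigroup inequality]\label{semigroup}
For $f:M\to[-\infty,\infty]$, $0<s<t$ and $z\in J^+(z')$,
\[
  T_tf(z)\le T_{t-s}f(z')-s^{1-p}\ell(z',z)^p .
\]
\end{lemma}

\begin{proof}
For $q\in J^-(z')$, H\"older's inequality and the reverse triangle inequality
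give
\[
  (t-s)^{1-p}\ell(q,z')^p+s^{1-p}\ell(z',z)^p
  \le t^{1-p}\bigl(\ell(q,z')+\ell(z',z)\bigr)^p\le t^{1-p}\ell(q,z)^p .
\]
Thus $T_tf(z)\le f(q)+c_{t-s}(q,z')+c_s(z',z)$. Take the infimum over $q$.
\end{proof}

\section{The Lax--Oleinik semigroup in a frame}\label{frame}

From now on the hypotheses of Theorem \ref{main} are in force. We fix charts
around $x_0$ and $y_0$, identify points with their coordinates, and abbreviate
$a=(t,x,y)$ and $a_0=(t_0,x_0,y_0)$. The open Euclidean ball of radius $r$
about $0\in\R^n$ is denoted by $B_r$.

\subsection{Elementary properties}

Choose a smooth orthonormal frame near $y_0$, that is, linear isometries
$\Lambda_y:(\R^n,\eta)\to(T_yM,g)$ depending smoothly on $y$, with
$\Lambda_y\C=\C_y$. Wherever the exponential map is defined, set
\[
  E(y,w):=\exp_y(\Lambda_yw),\qquad F(a,w):=T_tu_x\bigl(E(y,w)\bigr).
\]
Let $\D_y$ be the set of all $w\in\C$ for which $E(y,w)$ is defined. For $s>0$
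we consider
\[
  \Phi_{s,a}:\D_y\to[-\infty,\infty],\qquad
  \Phi_{s,a}(w):=F(a,w)+s^{1-p}|w|^p=F(a,w)-sL(w/s).
\]

\begin{lemma}[Maximizing over tangent vectors]\label{tangent}
We have $\hat T_sT_tu_x(y)=\sup_{\D_y}\Phi_{s,a}$. If this value is finite, the
optimal points are exactly the points $E(y,w)$ with $w$ a maximizer of
$\Phi_{s,a}$.
\end{lemma}

\begin{proof}
For $w\in\D_y$, the point $z=E(y,w)$ is reached from $y$ by a future causal
geodesic of length $|w|$. Hence $\ell(y,z)\ge|w|$ and
\[
  \Phi_{s,a}(w)\le T_tu_x(z)-c_s(y,z).
\]
By the Avez--Seifert theorem, every $z\in J^+(y)$ equals $E(y,w)$ for some
$w\in\D_y$ for which equality holds. Both assertions follow.
\end{proof}

Since $E(y,0)=y$ and $D_wE(y,0)=\Lambda_y$, the map $(y,w)\mapsto(y,E(y,w))$
restricts to a diffeomorphism from an open neighbourhood $O$ of $(y_0,0)$ onto
an open neighbourhood of $(y_0,y_0)$. We write its inverse as
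$(y,z)\mapsto(y,W(y,z))$, and take $O$ so small that the first and second
derivatives of $W$ in our chart are bounded.

\begin{lemma}[The hypotheses in the frame]\label{setup}
There are an open convex neighbourhood $P$ of $a_0$, constants $r,A>0$ and a
compact set $K\subseteq\Int\C^*$ such that $(y,w)\in O$ for all
$(a,w)\in P\times B_{2r}$, and
\begin{enumerate}[(a)]
\item $F$ is real-valued, Lipschitz and $A$-semiconcave on $P\times B_{2r}$;
\item $\partial_w^+F(a,w)\subseteq K$ for all $(a,w)\in P\times B_{2r}$;
\item $F(a_0,w)<F(a_0,0)$ for all $w\in\C$ with $0<\|w\|\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each property survives shrinking $P$ and $r$, so we may arrange them one after
the other. The condition on $O$ is clear, and (a) follows from (S2) and (S1).

The set $\partial^+_wF(a_0,0)$ is the pull-back of
$\partial^+(T_{t_0}u_{x_0})(y_0)$ by $\Lambda_{y_0}$. By \eqref{hyp}, it has a
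compact neighbourhood $K\subseteq\Int\C^*$. If (b) failed for all $P$ and $r$,
there would be $(a_k,w_k)\to(a_0,0)$ and
$\xi_k\in\partial_w^+F(a_k,w_k)\setminus K$. The $\xi_k$ are bounded because
$F$ is Lipschitz. Passing to the limit in \eqref{super} shows that their limit
points lie in $\partial^+_wF(a_0,0)\subseteq\Int K$, a contradiction.

Finally, take any $\xi\in\partial_w^+F(a_0,0)$. As $\xi\in\Int\C^*$, there is
$\kappa>0$ with $\xi(w)\le-\kappa\|w\|$ on $\C$. By \eqref{super}, (c) holds
once $r<\kappa/A$.
\end{proof}

\subsection{Locus of the maximizers}

Let $Q$ be the convex hull of $(DL)^{-1}(K)$. By Lemma \ref{flat} and the
convexity of $\Int\C$, it is a compact convex subset of $\Int\C$.

\begin{proposition}[Optimal velocities lie in $Q$]\label{locus}
There are $s_0>0$ and a product $P'=I\times U\times V\subseteq P$ of open balls
centred at $t_0,x_0,y_0$ such that, for $(s,a)\in(0,s_0]\times P'$, the
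function $\Phi_{s,a}$ attains a finite maximum on $\D_y$ and all its maximizers
lie in $sQ$.
\end{proposition}

\begin{proof}
The set $S=\{w\in\C\mid\|w\|=r\}$ is compact. By Lemma \ref{setup}(c) and the
continuity of $F$, we can choose $s_0$ and $P'$ so that, for all
$(s,a)\in[0,s_0]\times P'$, we have $(t-s,x,y)\in P$ (in particular $s<t$) and
\begin{equation}\label{gap}
  F(t-s,x,y,w)+s^{1-p}r^p<F(a,0)\qquad\text{for all }w\in S .
\end{equation}
Fix such a pair $(s,a)$ with $s>0$, and write $\Phi=\Phi_{s,a}$.
\medskip

\noindent\textbf{Step 1: Maximizers exist and lie in $B_r$.}
Let $w\in\D_y$ with $\|w\|\ge r$, and put $\lambda=r/\|w\|$. The geodesic
segment from $E(y,\lambda w)$ to $E(y,w)$ has length $(1-\lambda)|w|$, so Lemma
\ref{semigroup} yields
\[
  \Phi(w)\le F(t-s,x,y,\lambda w)+s^{1-p}\bigl(1-(1-\lambda)^p\bigr)|w|^p .
\]
Since $1-(1-\lambda)^p\le\lambda^p$ and $\lambda|w|\le r$, inequality
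\eqref{gap} gives $\Phi(w)<F(a,0)=\Phi(0)$. On the compact set
$\C\cap\overline{B_r}\subseteq\D_y$ the function $\Phi$ is real-valued and
continuous. It therefore attains a finite maximum on $\D_y$, and does so only
in $B_r$.
\medskip

\noindent\textbf{Step 2: Maximizers lie in $sQ$.}
Let $w\in\partial\C\cap B_r$. Then $|w|=0$ and
$|w+\ep e_0|^2=\ep^2-2\ep\,\eta(w,e_0)\ge\ep^2$. For small $\ep>0$ we get
\[
  \Phi(w+\ep e_0)-\Phi(w)\ge s^{1-p}\ep^p-\operatorname{Lip}(F)\,\ep>0 .
\]
Hence every maximizer $w$ lies in the open set $B_r\cap\Int\C$. For $w'$ near
$w$ we then have
\[
  F(a,w')-F(a,w)\le sL(w'/s)-sL(w/s)=DL(w/s)(w'-w)+o(\|w'-w\|).
\]
Thus $DL(w/s)\in\partial_w^+F(a,w)\subseteq K$, and so $w/s\in Q$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{proof}

Take $s_0$ and $P'=I\times U\times V$ from Proposition \ref{locus}. By Lemma
\ref{flat}, there is $m>0$ with $D^2L\ge m\operatorname{Id}$ on $Q$. Decrease
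$s_0$ so that
\[
  s_0\le1,\qquad s_0Q\subseteq B_r,\qquad 2As_0<m .
\]
Lemma \ref{tangent} and Proposition \ref{locus} give
\begin{equation}\label{formula}
  \hat T_sT_tu_x(y)=\max_{v\in Q}\Psi_s(a,v),
  \qquad \Psi_s(a,v):=F(a,sv)-sL(v),
\end{equation}
for $(s,a)\in(0,s_0]\times P'$. The formula also holds trivially for $s=0$.

\subsection{Semiconcavity and the optimal point}

On the convex set $P'\times Q$ we have the identity
\[
  \Psi_s(a,v)-A\|a\|^2
  =\Bigl[F(a,sv)-A\|(a,sv)\|^2\Bigr]-s\Bigl[L(v)-As\|v\|^2\Bigr].
\]
The first bracket is concave in $(a,v)$ by Lemma \ref{setup}(a). The second is
strictly convex in $v$ because $2As<m$. So the left-hand side is jointly
concave in $(a,v)$, and it is strictly concave in $v$ if $s>0$.

The maximum over $v\in Q$ of a jointly concave function is concave in $a$: at a
convex combination of two points, test with the same combination of their
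maximizers. In view of \eqref{formula}, this proves the first half of (iii).

For $s>0$, strict concavity shows that $\Psi_s(a,\cdot)$ has exactly one
maximizer $v(s,a)\in Q$. By Proposition \ref{locus}, $s\,v(s,a)$ is the only
maximizer of $\Phi_{s,a}$. By Lemma \ref{tangent}, the only optimal point in
$M$ is
\[
  z(s,a)=E\bigl(y,s\,v(s,a)\bigr),\qquad\text{and}\qquad
  \ell\bigl(y,z(s,a)\bigr)\ge s\,|v(s,a)|>0 .
\]
Let $(s_k,a_k)\to(s,a)$ in $[0,s_0]\times P'$. If $s>0$, the continuity of
$\Psi$ in $(s,a,v)$ shows that every limit point of $v(s_k,a_k)$ in the compact
set $Q$ maximizes $\Psi_s(a,\cdot)$. Hence $v(s_k,a_k)\to v(s,a)$ and
$z(s_k,a_k)\to z(s,a)$. If $s=0$, then $z(s_k,a_k)\to E(y,0)=y$ because $Q$ is
bounded. This proves (ii).

\subsection{Semiconvexity}

Fix $(s,t,x)\in(0,s_0]\times I\times U$ and let $\varphi=\hat T_sT_tu_x$, which
is continuous on $V$ by \eqref{formula}. Given $y\in V$, write $v=v(s,a)$ and
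$z=z(s,a)$. Since $(y,sv)\in O$, we have $W(y,z)=sv\in\Int\C$. For $y'$ near
$y$, the vector $W(y',z)$ is therefore defined, lies in $\Int\C$, and satisfies
$E(y',W(y',z))=z$. By Lemma \ref{tangent}, the smooth function
\[
  \psi_y(y'):=\Phi_{s,(t,x,y')}\bigl(W(y',z)\bigr)
  =T_tu_x(z)-sL\bigl(W(y',z)/s\bigr)
\]
satisfies $\psi_y\le\varphi$ near $y$, with equality at $y$. Its Hessian at $y$
is
\[
  D^2\psi_y(y)[k,k]
  =-\frac1s\,D^2L(v)\bigl[D_yWk,\,D_yWk\bigr]-DL(v)\bigl(D_y^2W[k,k]\bigr)
  \ge-\frac{A'}{s}\|k\|^2 ,
\]
where the derivatives of $W$ are taken at $(y,z)$. As $s\le1$, the constant
$A'>0$ depends only on bounds for the first two derivatives of $W$, and of $L$
on $Q$. In particular, $\psi_y+\frac{A'}{s}\|\cdot\|^2$ has a positive definite
Hessian at $y$.

Suppose that $\varphi+\frac{A'}{s}\|\cdot\|^2$ were not convex on $V$. On some
segment it would then exceed the affine function $b$ interpolating its values
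at the endpoints. So $\varphi+\frac{A'}{s}\|\cdot\|^2-b$ would attain its
maximum over the segment at an interior point $y$. Then
$\psi_y+\frac{A'}{s}\|\cdot\|^2-b$ would have a local maximum at $y$ along the
segment, although its second derivative there is positive. This contradiction
proves the second half of (iii).

Finally, (i) follows from (iii) and (S3). \qed

\end{document}
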